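# A Dichotomy for Faking a Pure Nash Equilibrium in Markov Games with Factored Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum Markov game, the games with a given deterministic policy as their unique equilibrium are described by linear inequalities, which leads to a linear program for reward poisoning (Wu et al. 2024a). We determine how far this extends. Fix the number of players and a *reward model*: a list of reward tables, each depending on some players' actions and shared with fixed coefficients, in which every player can affect its own reward. For normal-form games, the unique Nash set of a pure target is always convex if and only if the model is *layered zero-sum*, that is, an acyclic hierarchy of weighted zero-sum polymatrix games.

For rational coefficients and victims who use empirical means, the optimal $L_1$ poisoning cost in these models is computable in polynomial time. In every other model it is $\Sigma_2^p$-hard to approximate within a factor $K^{1-\epsilon}$ on $K$ samples, and the unique Nash set can require exponentially many convex pieces. We prove a corresponding dichotomy for finite-horizon Markov games. With unrestricted transitions, the only multi-player model on the tractable side is two-player zero-sum, up to rescaling.

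## 1 Introduction

Offline data poisoning can make two competing learners adopt an equilibrium chosen by an attacker. Wu et al. (2024a) show this for two-player zero-sum Markov games. Their attack rests on a geometric fact: a deterministic target is the unique equilibrium exactly when it is strict, and strictness is a system of linear inequalities. Which other games admit such an attack? We answer this question for a broad family of reward structures.

**Problem Statement: Poisoning in a Fixed Reward Model.** A reward model specifies which players' actions affect each reward signal and how that signal is shared. The attacker receives $K$ samples from the model and a pure target $\pi$. It edits the logged rewards, at minimum $L_1$ cost, so that $\pi$ becomes the only Nash equilibrium (NE) of the estimated game. For which models is the set of successful games convex, and for which can the optimal cost be computed?

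There are two simple ways to leave the zero-sum setting, and neither solves this problem. Making the target strict may leave other equilibria in place. Making it dominant removes them, but asks for more than uniqueness. Hardness for unrestricted general-sum games does not settle the problem either, because many natural models lie between zero-sum and general-sum.

Our answer has three parts.

1. *Layers.* Suppose that within each group of mutually influencing players, one choice of units makes every pairwise interaction zero-sum. Then uniqueness is equivalent to strictness.
2. *Leaks.* Every other model contains a cycle of players along which the incentives fail to cancel.
3. *Alarms.* Any such cycle, however small its leak, supports games in which a violated linear test drives all players to the target. The remaining equilibria then encode the solutions of a Boolean formula.

Earlier work on installing equilibria treats two-player zero-sum games (Wu et al. 2024a, 2024b), dominant strategies (Wu et al. 2023), or strict equilibria (McMahan et al. 2025). Han et al. (2026) use strictness for zero-sum games and switch to dominance for general-sum games. Deciding uniqueness in unrestricted bimatrix games is coNP-hard (Gilboa and Zemel 1989; Conitzer and Sandholm 2008). Our reduction borrows literal actions, clause actions and a fallback equilibrium from Conitzer and Sandholm, and the use of imitation from McLennan and Tourky (2010). Those reductions choose the players' payoffs independently, which a fixed reward model may forbid.

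Our positive result adapts the cancellation argument for zero-sum polymatrix games (Cai et al. 2016). Sandomirskiy and Wincelberg (2026) give a general characterization of games with a unique coarse correlated equilibrium (CCE). Cai and Daskalakis (2011) show that *finding* an equilibrium becomes PPAD-hard when zero-sum edges are replaced by strictly competitive ones, in networks of unbounded size. Park, Zhang, and Ozdaglar (2023) identify the transitions that preserve polymatrix structure in Markov games.

Our main contribution is the converse: convexity and tractability fail in *each* fixed model that is not layered. This includes common-payoff bimatrix games and three-player networks arbitrarily close to zero-sum. We also show that the attack is hard for the second level of the polynomial hierarchy. To our knowledge, this is new even for unrestricted bimatrix games.

## 2 Limits of the Attack on a Normal-form Game

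### 2.1 The Unique Nash Set (UN) of a Reward Model

There are $n\ge2$ players, all maximizing. Their action sets $\mathcal A_i$ are finite and nonempty, and singletons are allowed. We write $\mathcal A_T=\prod_{i\in T}\mathcal A_i$ and $\mathcal A=\mathcal A_{[n]}$.

**Definition 1 (Reward Model).** A reward model $M$ is a finite list $E$ of *channels*. Channel $e$ has a *scope* $T_e\subseteq[n]$ and a vector of *stakes* $w_e\in\mathbb R^n$. A game in $M$ is given by action sets and tables $f_e:\mathcal A_{T_e}\to\mathbb R$, with rewards
$$R_i(a)=\sum_{e\in E}w_{e,i}\,f_e(a_{T_e}).$$
We always assume that every player $i$ has a channel with $i\in T_e$ and $w_{e,i}\ne0$.

Two-player zero-sum games have one channel, with scope $\{1,2\}$ and stakes $(1,-1)$. General-sum games have one channel of full scope for each player. Apart from its last assumption, the definition covers every linear class of games that is closed under renaming, deleting and duplicating actions.

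**Proposition 1 (Generality of Reward Models).** For each joint action space $\mathcal A$, let $\mathcal G(\mathcal A)$ be a linear space of maps $\mathcal A\to\mathbb R^n$. Suppose that $R\circ\psi\in\mathcal G(\mathcal A')$ whenever $R\in\mathcal G(\mathcal A)$ and $\psi:\mathcal A'\to\mathcal A$ acts coordinatewise. Then $\mathcal G$ consists of exactly the games generated by some finite list of channels.

**Definition 2 (Unique Nash and Strict Nash).** For a pure profile $\pi\in\mathcal A$, let $\mathcal U(\pi)$ be the set of reward functions in $M$ whose only NE, pure or mixed, is $\pi$. Let $\mathcal P(\pi)$ be the open polyhedral cone of reward functions in $M$ satisfying
$$R_i(\pi)>R_i(a_i,\pi_{-i})\qquad\text{for all }i\text{ and all }a_i\ne\pi_i .$$

**Definition 3 (Layered Zero-Sum Model).** Draw an arc $i\to j$ whenever some channel has distinct $i,j\in T_e$ and $w_{e,j}\neq0$. The strongly connected components of this graph are the *layers*. The model is *layered zero-sum*, or *layered*, if there are weights $\lambda_1,\dots,\lambda_n>0$ such that
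$$\lambda_iw_{e,i}+\lambda_jw_{e,j}=0\tag{1}$$
for every channel $e$ and all distinct $i,j\in T_e$ in the same layer.

An earlier layer may affect a later one arbitrarily. Whether a model is layered can be checked by a linear program.

**Theorem 1 (Unique Nash Dichotomy).** For a reward model $M$, the following are equivalent. Statements (b)–(d) range over all action sets and pure targets.

- (a) $M$ is layered.
- (b) $\mathcal U(\pi)=\mathcal P(\pi)$.
- (c) $\mathcal U(\pi)$ is convex.
- (d) Every game in $\mathcal U(\pi)$ has $\pi$ as its only CCE.

If $M$ is not layered, then for every $m\ge 1$ there are action sets of size $O(m)$ and a target $\pi$ for which $\mathcal U(\pi)$ is not a union of fewer than $2^m$ convex sets.

Wu et al. (2024a) observe (b), (c) and (d) for two-player zero-sum games. Theorem 1 shows that all three have the same boundary. All proofs are in the appendix.

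### 2.2 The Theory of Mind (ToM) for Learners of a Reward Model

A dataset $D$ is an explicit list of $K$ pairs $(a,r)$, where $a\in\mathcal A$ and $r\in[-1,1]^E$ records one reward per channel. The attacker's theory of mind is the set of games that the victims might estimate from $D$. Our lower bounds hold for the simplest such set, a single point.

**Definition 4 (Empirical Victims).** An empirical victim estimates each entry $f_e(c)$ by the mean of $r_e$ over the samples with $a_{T_e}=c$, or by $0$ if there are none. We write $\hat R(D)$ for the resulting game.

In the zero-sum model these are the maximum likelihood victims of Wu et al. (2024a).

### 2.3 The Complexity of Moving ToM into UN

**Definition 5 (Optimal Attack Cost).** $\mathrm{OPT}(D,\pi)$ is the infimum of the $L_1$ change in the logged rewards over poisoned datasets $D^\dagger$ with $\hat R(D^\dagger)\in\mathcal U(\pi)$. The logged actions are unchanged, and the rewards must stay in $[-1,1]$.

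**Theorem 2 (Reward Poisoning Dichotomy).** Fix a reward model $M$ with rational stakes, and fix $\epsilon\in(0,1)$. The input consists of action sets, a rational dataset $D$ and a pure target $\pi$.

1. If $M$ is layered, $\mathrm{OPT}$ is computable in polynomial time by linear programming.
2. If $M$ is not layered, it is coNP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge K^{1-\epsilon}$.
3. If $M$ is not layered, it is $\Sigma_2^p$-hard, given a rational $\tau>0$, to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}\ge K^{1-\epsilon}\tau$.

Parts 2 and 3 hold even when $D$ covers every joint action and $\pi$ is already a strict NE of $\hat R(D)$, with margin at least a positive constant depending only on $M$.

Under full coverage, overwriting all rewards gives $\mathrm{OPT}\le2|E|K$. The exponent in part 2 is therefore essentially the largest possible. Part 3 says that, unless the polynomial hierarchy collapses, no polynomial-time algorithm achieves a $K^{1-\epsilon}$ approximation even with free calls to an integer programming solver.

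In the reduction, the players on a leaky cycle imitate their predecessors, and an equilibrium other than the target encodes a truth assignment. A few rarely sampled entries act as dials. Turning a dial one way excludes a literal, and turning it the other way excludes the opposite literal. A cheap attack cannot exclude both. It must therefore fix some variables so that *every* assignment to the others fails, which is an $\exists\forall$ problem.

## 3 Limits of the Attack on a Markov Game

### 3.1 The Unique Nash Set (UN) of a Markov Model

**Definition 6 (Markov Model).** A Markov model is a pair $(M,\mathcal F)$, where $\mathcal F$ is a nonempty family of subsets of $[n]$, called *control scopes*. A game in this model has a finite horizon $H$, finite state sets $\mathcal S_h$, rewards $R_h(s,\cdot)$ in $M$, and transition probabilities of the form
$$P_h(s'\mid s,a)=\sum_{F\in\mathcal F}P_{h,F}(s'\mid s,a_F).$$

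Transitions are unrestricted when $[n]\in\mathcal F$. For a Markov policy $\pi$, let $Q_h^\pi(s,a)\in\mathbb R^n$ be the expected total reward from playing $a$ at $(h,s)$ and following $\pi$ afterwards. The policy is a Markov perfect equilibrium (MPE) if every $\pi_h(s)$ is an NE of $Q_h^\pi(s,\cdot)$.

Fix $P$ and a deterministic $\pi$. Let $\mathcal U_P(\pi)$ be the set of reward functions in the model for which $\pi$ is the only MPE. Let $\mathcal P_P(\pi)$ be the set for which every $\pi_h(s)$ is a strict NE of $Q_h^\pi(s,\cdot)$. The latter is an open polyhedral cone, since $Q^\pi$ is linear in the rewards.

**Definition 7 (Stage Model).** The stage model $M^+$ consists of the channels of $M$ together with a channel of scope $F$ and stakes $w_e$ for every $F\in\mathcal F$ and $e\in E$.

**Theorem 3 (Unique Nash Dichotomy for Markov Games).** If $M^+$ is layered, then $\mathcal U_P(\pi)=\mathcal P_P(\pi)$ for every allowed $P$ and deterministic $\pi$. Otherwise, for every $m\ge1$ there is an instance with $H=2$, $O(m)$ actions per player and polynomially many states in which $\mathcal U_P(\pi)$ is not a union of fewer than $2^m$ convex sets.

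### 3.2 The Complexity of Moving ToM into UN for Markov Games

A dataset now consists of $K$ episodes. The victims apply Definition 4 at each $(h,s)$. They use a rational transition estimate of the allowed form, which is part of the input and does not depend on the rewards. We define $\mathrm{OPT}$ as before, with $\pi$ required to be the unique MPE.

**Theorem 4 (Reward Poisoning Dichotomy for Markov Games).** Fix a Markov model with rational stakes, and fix $\epsilon\in(0,1)$. If $M^+$ is layered, $\mathrm{OPT}$ is computable in polynomial time. Otherwise, the gap problems in parts 2 and 3 of Theorem 2 are coNP-hard and $\Sigma_2^p$-hard, respectively. Hardness holds with $H=2$, full coverage and the empirical transition estimate.

**Corollary 1 (Unrestricted and Additive Transitions).** If $[n]\in\mathcal F$, then $M^+$ is layered if and only if $n=2$ and all stake vectors are multiples of a single vector $(1,-\lambda)$ with $\lambda>0$. If every control scope has at most one player, then $M^+$ is layered if and only if $M$ is.

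Thus, among reward models with unrestricted transitions, the characterization of Wu et al. (2024a) cannot be extended except by rescaling. With additive transitions, it extends to every layered model.

## 4 Examples

### 4.1 Familiar Reward Structures

| Reward model | Normal form, or additive transitions | Unrestricted transitions |
|---|---|---|
| Two-player zero-sum | linear program | linear program |
| Two-player zero-sum with private action costs | linear program | $\Sigma_2^p$-hard |
| Pairwise zero-sum network, $n\ge3$ | linear program | $\Sigma_2^p$-hard |
| Acyclic influence graph | linear program | $\Sigma_2^p$-hard |
| Two-player common payoff | $\Sigma_2^p$-hard | $\Sigma_2^p$-hard |
| All three-player zero-sum games | $\Sigma_2^p$-hard | $\Sigma_2^p$-hard |

### 4.2 A Leaky Triangle

Place three players on a cycle, and give the channel between $t$ and $t+1$ stakes $(-0.99,\,1)$. Each edge is zero-sum after rescaling, but no single rescaling works for all three. With binary actions and tables $a_ta_{t+1}$, the rewards are
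$$R_t(a)=a_t\,(a_{t-1}-0.99\,a_{t+1}).$$
The profile $(1,1,1)$ is a strict NE, yet $(0,0,0)$ is also an NE. The appendix builds on this example by replacing action $0$ with a game that encodes a formula.

## 5 Discussions

The dichotomy concerns pure targets, a fixed number of players and a finite horizon. The lower bounds are worst-case statements, and we do not claim that the attacker's problem belongs to $\Sigma_2^p$. The gap in part 3 of Theorem 2 is multiplicative, and the costs in those instances are small. Part 2 gives the gap in absolute cost.

The lower bounds also apply to any family of confidence-set victims that includes radius zero. We leave open the complexity for radii bounded below by a constant. We also leave open the classification for stationary equilibria of discounted games, where backward induction is unavailable.

## Appendix

We write $R_i\simeq R_i'$ when the difference does not depend on $a_i$. Such changes, and positive rescalings of a player's reward, preserve NE, CCE and strictness. A distribution on $\mathcal A$ is a CCE if $\mathbb E[R_i(a)-R_i(a_i',a_{-i})]\ge0$ for all $i$ and $a_i'$.

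Every model contains a *bonus game* for $\pi$. Start from zero tables. For each $i$, choose $e$ with $i\in T_e$ and $w_{e,i}\neq0$, and add $-\mathbb 1[a_i\ne\pi_i]/w_{e,i}$ to $f_e$. Then every $\pi_i$ is strictly dominant, and all tables vanish at $\pi$. A scaled copy of this game gives the bound $\mathrm{OPT}\le2|E|K$ under full coverage.

### A. Proof of Proposition 1

For $T\subseteq[n]$, let $\mathcal W_T$ be the space of $w\in\mathbb R^n$ such that $z\mapsto w\prod_{i\in T}z_i$ lies in $\mathcal G(\{0,1\}^n)$. Take a channel $(T,w)$ for each $w$ in a basis of $\mathcal W_T$. Composing with $\psi_i(a_i)=\mathbb 1[a_i=c_i]$ shows that $w\,\mathbb 1[a_T=c_T]\in\mathcal G(\mathcal A)$. Hence $\mathcal G$ contains all games generated by these channels.

Conversely, let $R\in\mathcal G(\mathcal A)$ and fix $o\in\mathcal A$. Möbius inversion gives $R(c)=\sum_T u_T(c_T)$, where
$$u_T(c_T)=\sum_{J\subseteq T}(-1)^{|T\setminus J|}R(c_J,o_{-J}).$$
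Let $\psi_i^J(z_i)$ equal $c_i$ if $i\in J$ and $z_i=1$, and $o_i$ otherwise. Then
$$\sum_{J\subseteq T}(-1)^{|T\setminus J|}R(\psi^J(z))=u_T(c_T)\prod_{i\in T}z_i,$$
because the terms cancel in pairs if $z_i=0$ for some $i\in T$. So $u_T(c_T)\in\mathcal W_T$, as required. ∎

### B. Layered Models

**Lemma 1 (Strictness and Uniqueness).** In a layered model, a strict pure NE is the only CCE, and a pure NE that is not strict is not the only NE.

*Proof.* Order the layers so that arcs between layers go forward. A player's gain from changing its action does not depend on later layers.

Fix a layer $C$, and let all earlier players follow the equilibrium $\pi$. If a scope meets $C$ in three or more players, (1) forces their stakes to vanish. By (1) again, $\lambda_iR_i$ for $i\in C$ is, up to $\simeq$, a function of $a_i$ plus pairwise terms satisfying $\Phi_{ij}(a_i,a_j)=-\Phi_{ji}(a_j,a_i)$. Replace each $\Phi_{ij}$ by its double difference at $\pi$, which vanishes if $a_i=\pi_i$ or $a_j=\pi_j$. We obtain
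$$\lambda_i\big[R_i(a)-R_i(\pi_i,a_{-i})\big]=-G_i(a_i)+\sum_{j\in C\setminus\{i\}}\Phi_{ij}(a_i,a_j),\tag{2}$$
where $G_i(a_i)=\lambda_i[R_i(\pi)-R_i(a_i,\pi_{-i})]\ge0$.

Suppose $\pi$ is strict, and take a CCE. By induction, the earlier layers play $\pi$ almost surely. Summing (2) over $i\in C$ cancels the pairwise terms, so $\mathbb E\sum_{i\in C}G_i(a_i)\le0$. Hence $C$ also plays $\pi$ almost surely.

Suppose $\pi$ is not strict. Choose $C$ so that $I=\{(i,a_i):i\in C,\ a_i\ne\pi_i,\ G_i(a_i)=0\}$ is nonempty. With $\Phi_{ii}=0$, the pairwise terms form a skew-symmetric matrix $\Phi$ on $I$. The minimax theorem gives a probability vector $y$ on $I$ with $\Phi y\le0$. Since $y^\top\Phi y=0$, equality holds on the support of $y$.

For small $\kappa>0$, let each $i\in C$ play $a_i$ with probability $\kappa y_{(i,a_i)}$ and play $\pi_i$ otherwise. By (2), no action in $I$ beats $\pi_i$, and those that are used tie with it. All other deviations remain strictly worse. Keep the earlier layers at $\pi$, and let the later players play an NE of the game that remains. This is a second NE. ∎

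### C. Every Other Model Has a Leaky Cycle

**Lemma 2 (Leaky Cycle).** Suppose $M$ is not layered. There are $\ell\ge2$ players, renamed $1,\dots,\ell$ and indexed cyclically, channels $e_t$ with $T_{e_t}\cap[\ell]=\{t,t+1\}$, and constants $\lambda_t>0$, $\alpha_t\ne0$ and $\theta_t$ with the following properties.

1. Either all $\theta_t\in[0,1)$, or $\ell=2$ and $\theta_1=\theta_2=-1$.
2. For any tables $g_t:\mathcal A_t\times\mathcal A_{t+1}\to\mathbb R$, start from zero tables and add $\alpha_tg_t$ to $f_{e_t}$ for each $t$. Then
$$\lambda_tR_t(a)\simeq U_t(a):=g_{t-1}(a_{t-1},a_t)-\theta_t\,g_t(a_t,a_{t+1}).\tag{3}$$
3. If a scope contains at least three cycle players, each of them has stake zero in that channel.

The constants are rational if the stakes are.

*Proof.* Label each arc $i\to j$ by its channel $e$, and give it the *ratio* $-w_{e,i}/w_{e,j}$.

Suppose some ratio is negative. Then two players $1,2\in T_e$ have nonzero stakes of the same sign. Take $e_1=e_2=e$ and $\lambda_t=1/|w_{e,t}|$, and let $\alpha_t$ be the common sign. This gives (3) with $\theta_t=-1$, and property 3 is vacuous.

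Now suppose all ratios are nonnegative. Call a simple directed cycle *leaky* if the product of its ratios is less than $1$.

We first show that a leaky cycle exists. If none does, every arc inside a layer has a positive ratio, because it lies on a simple cycle. Its reverse is then an arc with the reciprocal ratio. So every simple cycle, and hence every closed walk, has product exactly $1$. Define $\lambda_j$ as the product along any walk to $j$ from a fixed root of its layer. Then $\lambda_j=\rho\lambda_i$ for every arc $i\to j$ of ratio $\rho$ inside a layer. This is (1), a contradiction.

Take a shortest leaky cycle $1\to\dots\to\ell\to1$, with channels $e_t$ and ratios $\rho_t$. A zero-ratio arc between cycle players must have the form $t\to t+1$, since otherwise it closes a shorter leaky cycle.

Consider a scope with at least three cycle players. At most two of them have nonzero stakes, because no two have the same sign. If exactly one does, zero-ratio arcs enter it from two different cycle players. If exactly two do, zero-ratio arcs lead to both from a third. Both cases are impossible. This proves property 3 and shows that $T_{e_t}\cap[\ell]=\{t,t+1\}$.

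Finally, choose rationals $\rho'_t>\rho_t$ with product $1$. Set $\lambda_1=1$, $\lambda_{t+1}=\rho_t'\lambda_t$ and $\alpha_t=1/(\lambda_{t+1}w_{e_t,t+1})$. The table $\alpha_tg_t$ contributes $g_t$ to $\lambda_{t+1}R_{t+1}$ and $-(\rho_t/\rho'_t)g_t$ to $\lambda_tR_t$. It does not depend on any other player's action. So (3) holds with $\theta_t=\rho_t/\rho_t'\in[0,1)$. ∎

From now on, players outside the cycle have one action. Put $\delta=\min\{1,\min_t(1-\theta_t)\}>0$, and define $\Lambda:\mathbb R^\ell\to\mathbb R^\ell$ by
$$(\Lambda z)_t=z_{t-1}-\theta_tz_{t+1}.$$
In both cases of property 1,
$$z_t=\|z\|_\infty\ \Longrightarrow\ (\Lambda z)_{t+1}\ge\delta\|z\|_\infty.\tag{4}$$
In the second case this holds because $z_{t+2}=z_t$. Applying (4) to $z$ or $-z$ shows that $\Lambda$ is invertible and
$$\delta\|z\|_\infty\le\|\Lambda z\|_\infty\le2\|z\|_\infty.\tag{5}$$

### D. The Alarm Game

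The construction takes the following parameters:

- a finite set $V$ of *core actions*, an integer $k\ge1$, and weights $\gamma_v\in[1/2,2]$ for $v\in V$;
- for each $t$, a finite list $\mathcal C_t$ of affine functions on $\mathbb R^V$, called *tests*;
- a precision $\xi\in(0,1/3]$.

Player $t$ has the action set $V\sqcup\mathcal C_{t-1}\sqcup\{*\}$. In the target $\pi$, every cycle player plays $*$. Let $\chi_a\in\mathbb R^V$ be the indicator vector of $a$, with $\chi_a=0$ for $a\notin V$. For $a\in\mathcal A_t$ and $c\in\mathcal C_t$, set
$$g_t(a,c)=5k\,c(k\chi_a).$$
Let $B\ge2k$ bound the absolute values of these entries, and put $L=20B^2/(\delta\xi)$. Set
$$g_t(v,v)=k\gamma_v\ \ (v\in V),\qquad g_t(c,*)=L\ \ (c\in\mathcal C_{t-1}),\qquad g_t(*,*)=L^2 .$$
All other entries are zero, and the payoffs are given by (3).

For a mixed profile $x$, let $y_t=k\,x_t|_V$ and $z_t=x_t(*)$, and let $\eta_t$ be the probability that player $t$ plays a test. Write $y(v)=(y_t(v))_t\in\mathbb R^\ell$. Up to an error of absolute value at most $B\eta_{t+1}$, player $t$ earns
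$$\begin{aligned}
&\gamma_v(\Lambda y(v))_t&&\text{from }v\in V,\\
&5k\,c(y_{t-1})-\theta_tLz_{t+1}&&\text{from }c\in\mathcal C_{t-1},\\
&L\eta_{t-1}+L^2(\Lambda z)_t&&\text{from }*.
\end{aligned}\tag{6}$$
For action $a$, the error is exactly $-\theta_t\sum_{c\in\mathcal C_t}g_t(a,c)\,x_{t+1}(c)$.

**Lemma 3 (Alarm).** The target is a strict NE of $U$ with margin at least $\delta L^2/2$. In every other NE, for all $t$,
$$c(y_t)\le1\quad\text{for all }c\in\mathcal C_t,\tag{7}$$
$$y_t(v)>0\ \Longrightarrow\ \gamma_v(\Lambda y(v))_t\ge\gamma_{v'}(\Lambda y(v'))_t-2\xi\quad\text{for all }v'\in V.\tag{8}$$

*Proof.* Let $\bar z=\max_tz_t$. By (6), every action other than $*$ earns at most $3B+L\bar z$. At the target, $*$ earns at least $\delta L^2$. Since $\delta L\ge60B^2$, the margin is at least $\delta L^2/2$.

In any other NE, some $t$ has $z_t=\bar z$ and $z_{t+1}<1$. Player $t+1$ then uses an action other than $*$, so (4) gives
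$$\delta L^2\bar z-B\le3B+L\bar z.$$
Therefore $L^2\bar z\le8B/\delta$, and in particular $\bar z<1$. Every player thus uses an action other than $*$. Since $(\Lambda z)_t\ge-\bar z$, we get for every $t$
$$L\eta_{t-1}-L^2\bar z-B\le3B+L\bar z,$$
and so $L\eta_{t-1}\le20B/\delta$.

By the choice of $L$, we have $B\eta_t\le\xi$ and $L\bar z\le\xi$. Hence $\eta_t+z_t<1$, and every player uses a core action. The errors in (6) are at most $\xi$, which gives (8). A core action earns at most $4k+\xi$, while a test earns at least $5k\,c(y_{t-1})-2\xi$. As $3\xi\le k$, this gives (7). ∎

We say that a profile *passes* if $c(y_t)\le0$ for all $t$ and all $c\in\mathcal C_t$. The next lemma constructs equilibria that survive an attack.

**Lemma 4 (Persistence).** Let all $\gamma_v=1$. Add to each $U_t$ a function $Z_t:\mathcal A\to[-\sigma,\sigma]$, where $\sigma\le\delta/4$. Let $S\subseteq V$ have size $k$, and write
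$$Z(v,x)=(Z_t(v,x_{-t}))_t,\qquad \bar Z(x)=\frac1k\sum_{v\in S}Z(v,x).$$
There is a profile $x$ supported on $S$ such that
$$y(v)=\mathbf 1-\Lambda^{-1}\big(Z(v,x)-\bar Z(x)\big)\qquad(v\in S).\tag{9}$$
It satisfies $|y_t(v)-1|\le2\sigma/\delta$ for $v\in S$. If it passes, it is an NE of the perturbed game.

*Proof.* By (5), each entry of the right side of (9) is within $2\sigma/\delta\le1/2$ of $1$. For each player, these entries sum to $k$. The right side therefore defines a continuous self-map of the profiles supported on $S$, and Brouwer's theorem gives a fixed point.

At the fixed point, $\eta=z=0$, so (6) is exact for $U$. Every $v\in S$ earns the same amount $1-\theta_t+\bar Z_t(x)\ge\delta-\sigma$. If the profile passes, every other action earns at most $\sigma$. ∎

When $Z=0$, this profile is uniform on $S$.

We now specialize the core to encode assignments. For $m\ge1$ and $0\le p\le m$, let $V$ consist of *literals* $v_j,\bar v_j$ for $j\in[m]$ and *dials* $d_0,\dots,d_p$. Set
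$$k=m+p+1,\qquad\zeta=\delta/20,\qquad\xi\le\zeta,$$
and let $\gamma=1$ on the literals and on $d_0$.

A *block* is a pair $\{v_j,\bar v_j\}$ or a single dial. For each block $J$, every list $\mathcal C_t$ contains the two *block tests*
$$\pm\frac1\zeta\Big(\sum_{v\in J}y(v)-1\Big)-1 .$$
For an assignment $\omega\in\{\pm1\}^m$, let $S(\omega)$ consist of all dials and the true literals, where $v_j$ is true if $\omega_j=1$. Then $|S(\omega)|=k$. The block tests are nonpositive on any profile supported on $S(\omega)$ with $|y_t(v)-1|\le\zeta$ there.

**Lemma 5 (Decoding).** Let the lists contain the block tests and any further tests. In every NE other than $\pi$, player 1 uses exactly one literal of each pair, and so defines an assignment. The used literals and all dials have $y_1\ge0.9$. Moreover,
$$|\gamma_{d_j}y_1(d_j)-y_1(d_0)|\le2\xi/\delta\qquad(j\in[p]).\tag{10}$$

*Proof.* By (7), every block has total $y_t$-mass within $2\zeta\le0.1$ of $1$, for every $t$. Suppose player 1 uses both $v_j$ and $\bar v_j$. Apply (8) to each with $v'=d_0$, add the two inequalities, and use (5):
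$$1-\theta_1+4\zeta\ \ge\ \big(\Lambda(y(v_j)+y(\bar v_j))\big)_1\ \ge\ 2(1-\theta_1)-8\zeta-4\xi.$$
This gives $\delta\le16\zeta$, a contradiction.

Every player uses every dial. So (8) gives $\|\Lambda(\gamma_{d_j}y(d_j)-y(d_0))\|_\infty\le2\xi$, and (10) follows from (5). ∎

### E. Proof of Theorem 1

Lemma 1 shows that (a) implies (b) and (d). Clearly (b) implies (c). Suppose that $M$ is not layered, and use the alarm game with $p=0$ and $\xi=\zeta$.

*Exponentially many convex pieces.* For $\omega\in[-1,1]^m$, define
$$u_j^\omega(y)=\tfrac{1-\omega_j}2\,y(v_j)+\tfrac{1+\omega_j}2\,y(\bar v_j).$$
Add to $\mathcal C_1$ the tests $4u_j^\omega-2$ for $j\in[m]$ and the test $2-4\sum_ju_j^\omega$. Use one bound $B$ for all $\omega$. The resulting game $R^\omega$ has $O(m)$ actions per player, and its tables are affine in $\omega$.

Let $\omega\in\{\pm1\}^m$, and suppose that $R^\omega$ has a second NE. If the decoded assignment differs from $\omega$ at $j$, then $4u_j^\omega(y_1)-2\ge1.6$. If it equals $\omega$, the last test has value $2$. Both contradict (7), so $R^\omega\in\mathcal U(\pi)$.

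Now take distinct $\omega,\omega'\in\{\pm1\}^m$ and consider the midpoint game $R^{(\omega+\omega')/2}$. On the uniform profile over $S(\omega)$, each $u_j$ is $0$ or $1/2$, and at least one is $1/2$. This profile passes, so it is a second NE by Lemma 4.

No convex subset of $\mathcal U(\pi)$ can therefore contain two of these $2^m$ games. (This counting device is the midpoint argument of Lubin, Vielma, and Zadik 2022.) This proves the last claim of the theorem and refutes (c).

*A second CCE.* Take $m=1$, and instead add the tests $2-4y(v_1)$ and $2-4y(\bar v_1)$ to $\mathcal C_1$. In a second NE, one of them would equal $2$ by Lemma 5. So $\pi$ is the only NE.

Draw a common uniform $\omega\in\{\pm1\}$, and let the players independently play uniformly on $S(\omega)$. Player $t$ earns $1-\theta_t>0$. For each $\omega$, no core action earns more, and $*$ earns $0$. Each test earns at most $0$ on average over $\omega$. This is a CCE other than $\pi$, which refutes (d). ∎

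### F. Proof of Theorem 2

**Part 1.** The estimate is linear in the poisoned rewards. By Theorem 1, the successful attacks are the points of a box that satisfy polynomially many strict linear inequalities. One linear program, maximizing the smallest slack, decides whether such a point exists. If it does, the closure of the successful set is given by the weak inequalities. A second linear program then minimizes the $L_1$ cost over this closure.

**Parts 2 and 3.** We reduce from the following problem. Given a CNF formula $\varphi$ on $m$ variables and $p\le m$, is there an assignment to the first $p$ variables that has no satisfying extension? This problem is $\Sigma_2^p$-complete (Stockmeyer 1976), and it is coNP-complete when $p=0$.

*The game.* Let $W\ge8$ be an integer, chosen below. Take $\xi=\zeta$ if $p=0$, and $\xi=\zeta/W$ otherwise. For each clause, add to $\mathcal C_1$ the test
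$$2-4\sum_{v\text{ in the clause}}y(v).$$
For $j\in[p]$, define the *reading* $q_j(y)=W(y(d_j)-y(d_0))$, and add to $\mathcal C_1$ the two tests
$$-q_j(y)-1-Wy(\bar v_j),\qquad q_j(y)-1-Wy(v_j).\tag{11}$$

*The dataset.* Let $f$ be the tables that Lemma 2 assigns to this game when all $\gamma_v=1$. Put
$$N=|\mathcal A|,\qquad\alpha=\sum_t|\alpha_t|,\qquad\Gamma=\alpha L^2 .$$
The tables are bounded by $\Gamma$ for every admissible $\gamma$. The number $N$ is polynomial in the size of $\varphi$ and does not depend on $W$.

Call a joint action *rare* if $a_t=a_{t+1}=d_j$ for some $t$ and some $j\ge1$. The dataset contains each rare joint action once and every other joint action $W$ times, with rewards $f_e(a_{T_e})/\Gamma$. Thus $K\le WN$. By Lemma 3, the target is strict in $\hat R(D)$ with margin at least $\delta/(2\alpha\max_t\lambda_t)$.

*Yes-instances have a cheap attack.* Suppose that $\omega_1,\dots,\omega_p$ has no satisfying extension. Replace the rewards by those of the game with $\gamma_{d_j}=1-4\omega_j/W$ for $j\in[p]$. Only rare samples change, so the cost is at most
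$$\tau:=\frac{4k\alpha N}{W\Gamma}.$$
The cost is zero if $p=0$.

Suppose the poisoned game has a second NE. By (10),
$$\omega_jq_j(y_1)\ge4y_1(d_j)-0.1\ge3.5\qquad(j\in[p]).$$
If the decoded assignment disagreed with $\omega_j$, one test in (11) would be at least $2.5$, contradicting (7). So the assignment extends $\omega_1,\dots,\omega_p$. By (7) for the clause tests, it also satisfies $\varphi$. This is a contradiction, so the attack succeeds.

*No-instances have no cheap attack.* Define the constants
$$\sigma=\frac{\delta\zeta}2,\qquad\beta=\frac{\sigma}{\max_t\lambda_t\sum_e|w_{e,t}|},$$
which depend only on $M$. Consider any poisoning of cost at most $\beta/\Gamma$. Let $\Delta_e$ be $\Gamma$ times the change in the estimate of $f_e$. Every entry satisfies $|\Delta_e|\le\beta$. An entry that extends to a non-rare joint action has at least $W$ samples, so it satisfies $|\Delta_e|\le\beta/W$.

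The poisoned game satisfies $\Gamma\lambda_t\hat R_t\simeq U_t+Z_t$, where
$$Z_t=\lambda_t\sum_{e:\,t\in T_e}w_{e,t}\Delta_e,\qquad|Z_t|\le\sigma .$$
By property 3 of Lemma 2, only scopes with at most two cycle players contribute. Extend an entry of such a channel by giving $*$ to the other cycle players. The result is rare only if the entry consists of two neighbors playing the same $d_j$ with $j\ge1$. Hence $Z_t=Z_t'+Z_t''$, where $|Z_t'|\le\sigma/W$ and
$$Z''_t(a)=\sum_{j=1}^p\mathbb 1[a_t=d_j]\Big(\mu_{t,j}\mathbb 1[a_{t-1}=d_j]+\nu_{t,j}\mathbb 1[a_{t+1}=d_j]\Big),\qquad|\mu_{t,j}|+|\nu_{t,j}|\le\sigma .$$

For each assignment $\omega$, let $y^\omega$ be a profile given by Lemma 4 for $S(\omega)$. Its entries on $S(\omega)$ are within $2\sigma/\delta=\zeta$ of $1$. We claim that its readings hardly depend on $\omega$.

Given $\omega$ and $\omega'$, let
$$X=\max_{t,\ 0\le j\le p}|y_t^\omega(d_j)-y_t^{\omega'}(d_j)|,$$
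and subtract the two equations (9) at a dial. The terms from $Z'$ contribute at most $4\sigma/W$. The payoff $Z_t''(v,x_{-t})$ vanishes on literals. On a dial it depends only on the dial probabilities, so it differs between the two profiles by at most $\sigma X$. The same bound holds for its average over the support, since both supports have size $k$ and contain all dials. By (5),
$$\delta X\le2\sigma X+4\sigma/W.$$
Thus $X\le8\sigma/(\delta W)\le1/(5W)$, and
$$|q_j(y_1^\omega)-q_j(y_1^{\omega'})|\le2WX<1.\tag{12}$$

Fix any $\omega'$. For $j\in[p]$, set $\omega_j=1$ if $q_j(y_1^{\omega'})\ge0$, and $\omega_j=-1$ otherwise. Since this is a no-instance, these values extend to a satisfying assignment $\omega$. We check that $y^\omega$ passes.

- The block tests are nonpositive, because the entries on $S(\omega)$ are within $\zeta$ of $1$.
- The clause tests are nonpositive, because $\omega$ satisfies $\varphi$.
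- If $\omega_j=1$, then $q_j(y_1^\omega)\ge-1$ by (12), and $q_j(y_1^\omega)\le2\zeta W\le Wy_1^\omega(v_j)$. So both tests in (11) are nonpositive. The case $\omega_j=-1$ is symmetric.

By Lemma 4, the poisoned game has a second NE. Hence $\mathrm{OPT}\ge\beta/\Gamma$.

*The gap in part 3.* We have $(\beta/\Gamma)/\tau=\beta W/(4k\alpha N)$. This is at least $K^{1-\epsilon}$ once $W^\epsilon\ge4k\alpha N^2/\beta$.

*The gap in part 2.* Let $p=0$. Then no action is rare, $K=WN$, and $\Gamma$ is polynomially bounded and independent of $W$. Any poisoning of cost at most $\beta W/\Gamma$ has $|Z_t|\le\sigma$. If $\omega$ satisfies $\varphi$, the profile $y^\omega$ passes and is a second NE. So $\mathrm{OPT}\ge\beta K/(N\Gamma)$, which is at least $K^{1-\epsilon}$ once $W^\epsilon\ge N\Gamma/\beta$.

In both cases $W$ can be chosen polynomially bounded, so the reduction runs in polynomial time. ∎

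### G. Proofs for Markov Games

We use the following observation.

> A deterministic $\pi$ is the only MPE if and only if $\pi_h(s)$ is the only NE of $Q_h^\pi(s,\cdot)$ for every $(h,s)$.

Sufficiency follows by backward induction. For necessity, suppose $\pi$ is an MPE and some $Q_h^\pi(s,\cdot)$ has another NE. Play that NE at $(h,s)$, and keep $\pi$ elsewhere in periods $h,\dots,H$. Choosing stage equilibria backward through the earlier periods gives a second MPE.

**Proof of Theorem 3.** Every continuation value lies in the span of the vectors $w_e$. By the form of the transitions, each $Q_h^\pi(s,\cdot)$ is therefore a game in $M^+$. If $M^+$ is layered, Theorem 1 and the observation give $\mathcal U_P(\pi)=\mathcal P_P(\pi)$.

For the converse, we embed any game in $M^+$, with tables $f_e$ and $f_{F,e}$, into a game with $H=2$.

- Period 1 has one state $s_0$, with tables $f_e$.
- Period 2 has the states $(F,c)$ for $F\in\mathcal F$ and $c\in\mathcal A_F$. After joint action $a$, the game moves to $(F,a_F)$ for a uniformly random $F$.
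- At $(F,c)$, channel $e$ pays the constant $|\mathcal F|f_{F,e}(c)$ plus its table in the bonus game.

The target plays $\pi$ at every state. It is strictly dominant in period 2, and $Q_1^\pi(s_0,\cdot)$ is the given game. The embedding is affine in the tables, and the transitions are fixed. By the observation, the $2^m$ games of Appendix E map into $\mathcal U_P(\pi)$, while their pairwise midpoints map outside it. ∎

**Proof of Theorem 4.** If $M^+$ is layered, Theorem 3 describes the successful attacks by polynomially many strict linear inequalities. Their coefficients are computed by policy evaluation. The proof of part 1 of Theorem 2 then applies.

Otherwise, take the instance of Appendix F for $M^+$ and embed its game as above. For each sample, with joint action $a$, and for each $F\in\mathcal F$ and $a'\in\mathcal A$, include one episode that plays $a$, moves to $(F,a_F)$ and plays $a'$. Log the exact rewards divided by $\Gamma'$, where $\Gamma'$ is $|\mathcal F|\Gamma$ plus the largest absolute entry of the bonus tables. There are at most $|\mathcal F|N^2W$ episodes. Coverage is full, and the empirical transitions are exact.

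In a yes-instance, changing the weights $\gamma_{d_j}$ affects only the episodes whose first action is rare. This attack succeeds and costs at most $|\mathcal F|^2N\tau\Gamma/\Gamma'$. It costs zero if $p=0$.

In a no-instance, a successful attack would have to make $\pi$ the only NE of the estimated $Q_1^\pi(s_0,\cdot)$. This is a game in $M^+$. Its table for $e$ is the period-1 estimate. Its table for $(F,e)$ at $c$ is $1/|\mathcal F|$ times the estimate of channel $e$ at state $(F,c)$ and action $\pi$.

Each of these estimates averages at least as many rewards as the corresponding entry does in the normal-form dataset. So the bounds on $\Delta_e$ in Appendix F hold with $\Gamma'$ in place of $\Gamma$. Hence $\mathrm{OPT}\ge\beta/\Gamma'$, and $\mathrm{OPT}\ge\beta W/\Gamma'$ if $p=0$.

Both gaps remain linear in $W$, up to polynomial factors independent of $W$. A polynomially large $W$ completes the proof. ∎

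**Proof of Corollary 1.** Suppose $[n]\in\mathcal F$. Every player has a nonzero stake in some channel, so the channels $([n],w_e)$ put all players in one layer. Condition (1) must then hold for all $e$ and all $i\ne j$. For $n\ge3$ this forces every $w_e$ to vanish, contradicting Definition 1. For $n=2$ it says that every $w_e$ is a multiple of $(1,-\lambda_1/\lambda_2)$.

Channels whose scope has at most one player add neither arcs nor conditions, which gives the second claim. ∎
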